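# How Light Can the Surrogates Be? A Phase Transition in Federated Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated stochastic gradient Langevin dynamics (FSGLD) passes a Markov chain between clients. Each client makes $T$ local updates, corrected by a zero-mean *conducive gradient* built from likelihood surrogates. The existing theory requires Lipschitz log-surrogates, whereas the method is run with Gaussian ones. We ask which tails the surrogates may have. For models with bounded scores, such as logistic regression, and surrogates decaying like $\exp(-|\theta|^\beta)$, the boundary is $\beta=3/2$. Up to this value, FSGLD recovers the posterior and all its moments as the step size vanishes. Beyond it, when the surrogates disagree at infinity, no step size yields a stationary law with a finite mean, and for $3/2<\beta\le 2-1/(T+1)$ there is no stationary law at all. Diagonal Gaussian surrogates produce a power law of index exactly $1/T$, however small the step size. Full-covariance surrogates can make the chain diverge exponentially, even with IID data and a Gaussian prior. We determine the time needed for large excursions, and show that one scalar damping factor restores convergence.

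## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) samples from a posterior using noisy, unbiased gradients (Welling and Teh, 2011). Its distributed version, DSGLD, moves the chain between workers that hold different shards of the data (Ahn et al., 2014). Heterogeneous shards make the gradients much noisier. El Mekkaoui et al. (2021) therefore let each client publish a tractable surrogate of its likelihood, and combine the surrogates into a control variate called the conducive gradient. The resulting method is FSGLD.

Their analysis assumes bounded scores and Lipschitz log-surrogates, and its variance calculation draws a new client at every step. Their experiments use Gaussian surrogates, whose logarithms are not Lipschitz, and many local updates. The difference looks harmless, since the gradient estimator is unbiased for any surrogates and the posterior has almost no mass in the tails.

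We show that the tails of the surrogates decide whether the sampler works in the long run. Table 1 summarizes the results. To our knowledge, the question has not been studied before.

**Table 1.** FSGLD with bounded scores, step size $h$ and $T$ local updates. Section 4 gives the precise hypotheses.

| Surrogate tails $\exp(-\lvert\theta\rvert^\beta)$ | Long-run behavior |
|---|---|
| $1\le\beta\le 3/2$ | Recovers the posterior and all its moments as $h\to0$ |
| $3/2<\beta\le 2-\frac1{T+1}$ | No stationary law, for any $h$ |
| $2-\frac1{T+1}<\beta<2$ | Tail index at most $\beta-2+\frac{\beta-1}{T}$ for any $h$, and this is attained |
| Gaussian, commuting case | Tail index exactly $1/T$ for all small $h$ |
| Gaussian, non-commuting case | Exponential divergence for all small $h$ and all $T\ge T_0$ |

Two features are unexpected. First, reducing the step size postpones the failures but does not remove them. In contrast, the familiar heavy tails of stochastic gradient descent become lighter as the step size decreases. Second, stability is not monotone in $\beta$. With $T\ge2$, making Gaussian surrogates somewhat heavier-tailed can destroy the stationary law, which returns only at $\beta=3/2$.

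Section 2 recalls FSGLD. Section 3 defines the tail order of surrogates and introduces damping. Section 4 states the results, and Section 5 applies them to two models. Sections 6 and 7 discuss related work and conclude.

## 2 Background and notation

The data $\mathbf x=\{x_1,\dots,x_N\}$ are split into shards $\mathbf x_1,\dots,\mathbf x_S$ of sizes $N_1,\dots,N_S$. The target is $\pi(\theta)\propto p(\theta)\prod_s p(\mathbf x_s|\theta)$ on $\mathbb R^d$. Client $s$ is selected with probability $f_s>0$. The letter $e$ always denotes a unit vector. We write $u(r)\asymp u'(r)$ if the ratio is bounded above and away from zero for large $r$.

### 2.1 FSGLD

Given a uniform mini-batch $\mathbf x_s^{(m)}$ of size $m$ and surrogates $q_s$ for $p(\mathbf x_s|\cdot)$, the DSGLD estimator and the conducive gradient are

$$
v_s(\theta)=\nabla\log p(\theta)+\frac{N_s}{f_sm}\nabla\log p(\mathbf x_s^{(m)}|\theta),\qquad
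g_s(\theta)=\sum_j\nabla\log q_j(\theta)-\frac1{f_s}\nabla\log q_s(\theta).
$$

Note that $\sum_sf_sg_s=0$. In each round, the server independently draws a client $s$, which makes $T$ updates

$$
\theta_{t+1}=\theta_t+\eta\,\big(v_s(\theta_t)+g_s(\theta_t)\big)+\sqrt h\,\xi_t,\qquad \eta=h/2, \tag{1}
$$

with fresh mini-batches and independent $\xi_t\sim\mathcal N(0,I)$. The states $\Theta_n=\theta_{nT}$ form a Markov chain with kernel $P$. A *stationary law* is an invariant probability measure of $P$.

## 3 Tail order: conducive gradients far from the data

For $1\le\beta<2$, we say that the surrogates have *order $\beta$* if each $\log q_s$ is $C^1$ and

$$
\nabla\log q_s(\theta)=-\nabla w_s(\theta)+O(|\theta|^{\beta-2})\qquad\text{as }|\theta|\to\infty,
$$

where $w_s$ is positively homogeneous of degree $\beta$ and $C^3$ away from the origin. An example is

$$
\log q_s(\theta)=-\beta^{-1}\big(1+(\theta-m_s)^\top\Lambda_s(\theta-m_s)\big)^{\beta/2},\qquad \Lambda_s\succ0 .
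$$

*Order 2* means Gaussian surrogates with precisions $\Lambda_s$, so that $w_s(\theta)=\frac12\theta^\top\Lambda_s\theta$.

The leading part of $g_s$ is $G_s=\nabla\big(w_s/f_s-\sum_jw_j\big)$. In the Gaussian case,

$$
G_s(\theta)=B_s\theta,\qquad B_s=\Lambda_s/f_s-\sum_j\Lambda_j,\qquad L:=\max_s\|B_s\|.
$$

We split the variance of $G_s$ into radial and tangential parts:

$$
\sigma^2(e)=\sum_sf_s|G_s(e)|^2,\qquad \sigma_\parallel^2(e)=\sum_sf_s\,(e\cdot G_s(e))^2,\qquad \sigma_\perp^2=\sigma^2-\sigma_\parallel^2 .
$$

The surrogates are *mismatched* if $\sigma^2(e)>0$ for all $e$. For Gaussians, this says that the $B_s$ have no common null vector. It holds for generic precisions whenever $S\ge2$, and the mismatch may be arbitrarily small.

### 3.1 Damping

Gaussian surrogates are attractive because their product is again Gaussian. To keep this benefit, fix a center $\theta^\circ$ and a radius $R>0$, shared by all clients, and replace $g_s$ in (1) by

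$$
\tilde g_s(\theta)=\min\{1,\;R/|\theta-\theta^\circ|\}\;g_s(\theta). \tag{2}
$$

We call this *damped Gaussian FSGLD*. The estimator stays unbiased everywhere and is unchanged within distance $R$ of $\theta^\circ$.

**Remark 1 (Constant factors do not help).** El Mekkaoui et al. (2021, Remark 1) suggest multiplying $g_s$ by a constant $\alpha>0$. This replaces $q_s$ by $q_s^\alpha$, and so preserves both the order and the mismatch.

## 4 Analysis

Proofs are in the appendices. We keep the bounded-score assumption of El Mekkaoui et al. (2021), adding continuity and a condition on the prior.

**Assumption 1.** The functions $\nabla\log p(x_i|\theta)$ and $\nabla\log p(\theta)+\lambda\theta$ are continuous and bounded, for some $\lambda\ge0$.

We take $\lambda=0$ unless stated otherwise. This covers flat, logistic and Student-$t$ priors. Theorems 3 and 4 also allow $\lambda>0$, which covers the prior $\mathcal N(0,\lambda^{-1}I)$.

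### 4.1 Convergence up to order 3/2

Positive results need the posterior to confine the chain.

**Assumption 2.** For each $s$, the radial score $e\cdot[\nabla\log p(re)+f_s^{-1}\nabla\log p(\mathbf x_s|re)]$ converges as $r\to\infty$, uniformly in $e$, to a limit $\psi_s(e)$. Moreover, $\sum_sf_s\psi_s(e)<0$ for all $e$.

In logistic regression, an observation $(x,y)$ with $y=\pm1$ has limiting radial score $\min\{y\,x\cdot e,0\}$. With any of the three priors above, Assumption 2 therefore holds if every direction misclassifies some observation.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Use surrogates of order $\beta\in[1,3/2]$, or use damped Gaussian FSGLD. Fix $T\ge1$ and $k\ge1$. For all sufficiently small $h$, the chain converges in total variation from every starting point to a unique stationary law $\mu_h$, which has a finite $k$th moment. Except when $\beta=3/2$, this holds for every $h>0$. In all cases, $\mu_h\to\pi$ in the $k$-Wasserstein distance as $h\to0$.*

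The theorem allows unbounded conducive gradients and any number of local updates, and it requires no convexity.

### 4.2 Failure beyond order 3/2

The range in Theorem 1 cannot be extended.

**Theorem 2.** *Let Assumption 1 hold, and let the surrogates be mismatched and of order $\beta\in(3/2,2]$. Put*

$$
\nu=\beta-2+\frac{\beta-1}{T}\;\le\;\frac1T .
$$

*The following hold for every dimension, step size and mini-batch size.*

*(a) If $\nu\le0$, that is, if $\beta\le2-1/(T+1)$, there is no stationary law.*

*(b) If $\nu>0$, every stationary law satisfies $\mu(|\theta|>r)\ge cr^{-\nu}$ for some $c>0$ and all large $r$.*

*(c) If $\nu>0$, $\beta<2$ and $\sigma_\perp\equiv0$, there is a unique stationary law, and $\mu(|\theta|>r)\asymp r^{-\nu}$.*

*(d) From every starting point, $n^{-1}\sum_{j\le n}|\Theta_j|\to\infty$ almost surely.*

The condition $\sigma_\perp\equiv0$ holds if $d=1$ or if the $w_s$ are isotropic, so the exponent $\nu$ is sharp in every dimension. By part (d), the Monte Carlo estimate of $\mathbb E_\pi|\theta|$ diverges, even when the posterior has exponential tails.

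**Remark 2 (Where the exponents come from).** Informally, at radius $r$ the data pull the chain inward by an amount of order $h$ per round. The conducive gradient adds centered jumps of size $hr^{\beta-1}$, whose second-order effect is comparable to a drift of size $h^2r^{2\beta-3}$. The two balance at $\beta=3/2$. The exponent $\nu$ does not depend on the shape of the surrogates because Euler's identity determines the radial effect of following a homogeneous gradient field for $T$ steps.

### 4.3 Gaussian surrogates

For Gaussian surrogates, the behavior depends on whether the matrices $B_s$ commute. They do if the precisions are diagonal, or if there are only two clients.

**Theorem 3.** *Let Assumption 1 hold with $\lambda\ge0$. Suppose that the Gaussian surrogates are mismatched, the $B_s$ commute, and $\eta(L+\lambda)<1$. Then there is a unique stationary law $\mu$. Let $e$ be a common eigenvector, with $B_se=b_se$. If $\lambda=0$, then*

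$$
\mu(|e\cdot\theta|>r)\asymp r^{-1/T}.
$$

*If $0<\lambda<\max_sb_s$, the same holds with exponent $k/T$, where $k>1$ is the unique positive root of $\sum_sf_s(1+\eta(b_s-\lambda))^k=1$.*

Now suppose that the $B_s$ do not commute. Let $E\neq\{0\}$ be the orthogonal complement of the span of their common eigenvectors. It is invariant under every $B_s$ and contains no common eigenvector. Hence $\sigma_\perp>0$ on its unit sphere, and

$$
\omega:=\min_{e\in E}\ \sigma_\perp^2(e)/\sigma^2(e)>0 .
$$

Fix an integer $T_0>1/(2\omega)$, and put $\Sigma=\min_{e\in E}\,[\sigma_\perp^2(e)-\sigma^2(e)/(2T_0)]>0$.

**Theorem 4.** *Let Assumption 1 hold with $\lambda\ge0$, and suppose that the $B_s$ do not commute.*

*(a) If $h>0$ satisfies*

$$
\frac{16\lambda}{T_0\Sigma}\le h\le\frac{\Sigma}{64\,T_0L^3}, \tag{3}
$$

*then, for every $T\ge T_0$ and every starting point, almost surely,*

$$
\liminf_{n\to\infty}\frac1n\log|\Theta_n|\ \ge\ \frac{h^2\,T\,T_0\,\Sigma}{16}.
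$$

*(b) If $\lambda=0$, then for any $h$ and $T$, every stationary law satisfies $\mu(|\theta|>r)\ge cr^{-\kappa}$ for some $\kappa<1/T$, some $c>0$ and all large $r$.*

**Remark 3 (A Gaussian prior offers little protection).** Suppose that the $B_s$ grow in proportion to the sample size $N$ while the prior is fixed. Then (3) becomes $C\lambda N^{-2}\le h\le cN^{-1}$, so divergence occurs at the usual step-size scale $h\propto1/N$ and far below it. In Theorem 3, taking $h\propto1/N$ gives $k\to1$, and the index again tends to $1/T$.

### 4.4 Time to a large excursion

The constants in the tail estimates depend on $h$, and a short run need not reveal any problem. The next result gives the relevant time scale. Let $n_h$ be the first round at which $|\Theta_n|>1/h$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, with Gaussian surrogates and some $B_s\ne0$. Fix $T$ and the starting point. There are $c,C>0$ such that, for all small $h$,*

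$$
\exp(c/\sqrt h)\le\mathbb E\,n_h\le\exp(C/\sqrt h).
$$

For comparison, the posterior mass of $\{|\theta|>1/h\}$ is at most $\exp(-c'/h)$ for some $c'>0$.

## 5 Examples

### 5.1 Coin tosses

**Model:** We take the opening example of El Mekkaoui et al. (2021), a Bernoulli likelihood with a uniform prior, and write it in log-odds $\theta$. Assumptions 1 and 2 hold.

**Setting:** Three equally likely clients hold ten tosses each, with one, five and nine heads.

**Choice of $q_s$'s:** Local Laplace approximations have precisions $(0.9,\,2.5,\,0.9)$, so $(B_1,B_2,B_3)=(-1.6,\,3.2,\,-1.6)$.

**Results:** The posterior tail is of order $\exp(-16r)$. By Theorem 3, for every $h<0.625$ the stationary tail of FSGLD is of order $r^{-1/T}$. With 40 local updates, it is $r^{-1/40}$. By Theorem 1, damping makes all moments finite and asymptotically correct.

### 5.2 Logistic regression with IID clients

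**Model:** We take logistic regression with standard Gaussian covariates, $d\ge2$ and a Student-$t$ prior.

**Setting:** There are $S$ equally likely clients with independent design matrices $X_s\in\mathbb R^{n\times d}$, where $n\ge d$.

**Choice of $q_s$'s:** We use $\Lambda_s=X_s^\top X_s/4$, the curvature of the local negative log-likelihood at the origin, with arbitrary means.

**Results:** We have $\mathbb E|(X_s^\top X_s-nI)e|^2=n(d+1)$ and $\operatorname{Var}(|X_se|^2)=2n$. By the law of large numbers, $\sigma_\perp^2(e)/\sigma^2(e)\to(d-1)/(d+1)$ almost surely as $S\to\infty$. The convergence is uniform in $e$, since both variances are polynomials in $e$. For large $S$, Theorem 4 therefore applies with $T_0=2$, and with $T_0=1$ if $d\ge4$. Thus FSGLD can diverge at all small step sizes even with IID data and communication after every update.

## 6 Related work

**Convergence of federated and switched Langevin dynamics.** The bound of El Mekkaoui et al. (2021) concerns Lipschitz log-surrogates, so our negative results do not contradict it. Plassier et al. (2023) analyze federated averaging Langevin dynamics with strongly convex local potentials. Jin et al. (2024) study switched Langevin diffusions whose local potentials are strongly convex at infinity. Such conditions exclude our setting. With bounded scores and mismatched Gaussian surrogates, some $B_s$ has a positive eigenvalue, and that client's corrected potential is unbounded below.

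**Heavy tails from multiplicative noise.** Power laws for random recursions go back to Kesten (1973) and Goldie (1991), and Mirek (2011) treats asymptotically linear maps. Theorem 3 is the result closest to this theory: its equation for $k$ is the Kesten–Goldie equation. That a mean-one multiplier gives index one underlies Gabaix's (1999) explanation of Zipf's law. Hodgkinson and Mahoney (2021) and Gürbüzbalaban et al. (2021, 2022) apply this theory to centralized and decentralized stochastic gradient descent. They characterize the index implicitly for quadratic losses and bracket it for more general ones, and their indices depend on the step size. Our index for $\lambda=0$ is explicit and independent of the step size, and Theorem 2 also covers sublinear noise.

**Recurrence and transience.** Our Lyapunov functions follow Lamperti (1960). Perturbing a critical power to obtain sharp stationary tails is an established method for chains on the half-line (Menshikov and Popov, 1995; Denisov et al., 2013). The role of radial versus tangential variance appears in Georgiou et al. (2016). Growth caused by non-commutativity goes back to Furstenberg (1963), although our proof is direct and quantitative.

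**Instability and taming.** Euler schemes can be transient under superlinear drift (Roberts and Tweedie, 1996), and stochastic gradient descent can diverge when the step is too large for its multiplicative noise (Wu, 2026, Proposition 9.5). In Theorem 4 with $\lambda=0$, the mean drift is bounded and the step is arbitrarily small. Damping is a form of taming (Brosse et al., 2019). Zhou and Chen (2026) stress that a taming factor should depend only on the state, which avoids an additional bias. We apply such a factor to the control variate alone, so the mean drift is unchanged.

## 7 Conclusion

For bounded-score models, the tails of mismatched surrogates may be as light as $\exp(-|\theta|^{3/2})$. Lighter tails, up to and including the Gaussian, destroy either the stationary law or its mean at every constant step size. Damping keeps the computational benefits of Gaussian surrogates and restores convergence.

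Some finer questions remain. We have not determined whether a stationary law exists in the non-commuting Gaussian case outside the range of Theorem 4(a), or when $\beta<2$, $\nu>0$ and $\sigma_\perp\not\equiv0$. For mismatched surrogates and $\lambda=0$, Theorem 2 shows that any such law has no finite mean. Decreasing step sizes also need a separate analysis.

---

## A Background for the proofs

The positive constants $c,C$ may change from line to line, and may depend on the model, the surrogates and $T$. They are independent of $h$ in Appendices B and G. In Appendices C–F, $h$ is fixed.

**One round.** Put $a=\beta-1$. For damped FSGLD, put $a=0$ and $G_s(\theta)=RB_s\theta/|\theta|$, and write $g_s$ for $\tilde g_s$. Set $G_s(0)=0$. In every case, $G_s$ is homogeneous of degree $a$, we have $\sum_sf_sG_s=0$, and $\rho_s=g_s-G_s$ is bounded. If $a<1$, then $\rho_s\to0$ at infinity. If $a=1$, then $\rho_s$ is constant and $\sum_sf_s\rho_s=0$.

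For $\lambda=0$, the update is

$$
\theta_{t+1}=\theta_t+\eta G_s(\theta_t)+\eta z_t+\sqrt h\,\xi_t, \tag{4}
$$

where $z_t=v_s(\theta_t)+\rho_s(\theta_t)$ is uniformly bounded. For Gaussian surrogates and any $\lambda\ge0$, it is

$$
\theta_{t+1}=A_s\theta_t+\eta z_t+\sqrt h\,\xi_t,\qquad A_s=(1-\eta\lambda)I+\eta B_s, \tag{5}
$$

where now $z_t=v_s(\theta_t)+\lambda\theta_t+\rho_s$ is uniformly bounded.

For a round starting at $\theta=re$, put $\Delta=\theta_T-\theta$, $\tau=\eta T$ and $Z=1+\sum_{t<T}|\xi_t|$. The variable $Z$ has sub-Gaussian tails and is independent of $s$. Since $|G_s(\theta_t)|\le C(r^a+1+|\theta_t-\theta|)$, induction on $t$ gives

$$
\max_{t\le T}|\theta_t-\theta|\le C(hr^a+\sqrt h\,Z), \tag{6}
$$

uniformly for $h$ in a bounded interval. We also have

$$
|G_s(x)-G_s(\theta)|\le Cr^{a-1}|x-\theta|\qquad(x\in\mathbb R^d,\ r>0). \tag{7}
$$

By homogeneity it suffices to check (7) at $r=1$. There it follows from smoothness when $|x-\theta|\le1/2$, and from $|G_s(x)|\le C(1+|x|)$ otherwise.

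**Drift criterion.** The kernel $P$ is Feller. Because the last step of a round adds Gaussian noise, $P$ has a density that is bounded below on products of compact sets. Hence the chain is irreducible and aperiodic, compact sets are small, and every stationary law has a positive density. For such chains we use the following result (Meyn and Tweedie, 2009, Theorems 11.3.4, 13.0.1 and 14.3.7).

*If $V,F\ge0$ are continuous, $F\to\infty$ at infinity, and $PV\le V-F+C$, then the chain converges in total variation from every point to a unique stationary law $\mu$, and $\int F\,d\mu\le C$.*

## B Proof of Theorem 1: Convergence up to order 3/2

Fix any $h_1>0$, let $h\le h_1$, and put $\varepsilon=r^{-1}+hr^{2a-1}$.

**Lemma 1.** *Under Assumptions 1 and 2, for any $a\in[0,1]$, there are $c,\varepsilon_0>0$ such that $\mathbb E[e\cdot\Delta]\le-ch$ whenever $\varepsilon\le\varepsilon_0$.*

*Proof.* We may assume $r\ge1$. Since $\mathbb E\,G_s(\theta)=0$,

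$$
\mathbb E\Delta=\eta\sum_{t<T}\mathbb E\big[G_s(\theta_t)-G_s(\theta)+z_t\big]. \tag{8}
$$

By (6) and (7), $\mathbb E|G_s(\theta_t)-G_s(\theta)|\le C(hr^{2a-1}+\sqrt h\,r^{a-1})\le C\varepsilon$. Here we used that $\sqrt h\,r^{a-1}$ is the geometric mean of the two terms of $\varepsilon$.

By (6), we also have $|\theta_t-\theta|/r\le C\varepsilon Z$. So as $\varepsilon\to0$, we have $|\theta_t|\to\infty$ and $\theta_t/|\theta_t|-e\to0$ in probability, uniformly in $e$ and $h$. Average $z_t$ over the current mini-batch. Boundedness, Assumption 2 and the continuity of $\psi_s$ then give $\mathbb E[e\cdot z_t]-\sum_sf_s\psi_s(e)\to0$ uniformly. The terms $\rho_s$ contribute nothing in the limit. Finally, $\sum_sf_s\psi_s$ has a negative maximum on the sphere. ∎

**Moments.** Let $\kappa=k+1\ge2$. Taylor's formula gives

$$
|\theta+\Delta|^\kappa\le r^\kappa+\kappa r^{\kappa-1}e\cdot\Delta+C_\kappa\big(r^{\kappa-2}|\Delta|^2+|\Delta|^\kappa\big).
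$$

For $r\ge1$, (6) gives $|\Delta|^2\le Chr\varepsilon Z^2$ and $|\Delta|\le CrZ$. By Lemma 1, for $\varepsilon\le\varepsilon_0$,

$$
\mathbb E|\theta+\Delta|^\kappa-r^\kappa\le hr^{k}(-c+C_\kappa\varepsilon).
$$

If $a<1/2$, then $\varepsilon$ is small for large $r$, uniformly in $h\le h_1$. If $a=1/2$, then $\varepsilon=r^{-1}+h$ is small for large $r$ and small $h$. On bounded sets, $|\mathbb E\Delta|$, $\mathbb E|\Delta|^2$ and $\mathbb E|\Delta|^\kappa$ are all $O(h)$. Thus, for the stated step sizes and every $\theta$,

$$
\mathbb E|\theta+\Delta|^\kappa-r^\kappa\le h(C-cr^k).
$$

The drift criterion gives $\mu_h$, convergence to it, and a bound on its $k$th moment that is uniform for small $h$.

**The limit.** Let $\phi\in C_c^\infty$ and $\mathcal L\phi=\nabla\log\pi\cdot\nabla\phi+\operatorname{tr}\nabla^2\phi$. By continuity and unbiasedness, as $h\to0$ and uniformly on bounded sets,

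$$
\mathbb E\Delta/\tau\to\nabla\log\pi,\qquad \mathbb E\Delta\Delta^\top/\tau\to2I,\qquad \mathbb E|\Delta|^3/\tau\to0.
$$

By (6), reaching the support of $\phi$ from outside a large ball requires $Z\ge c/\sqrt h$, which has probability $o(h)$. Hence $(P\phi-\phi)/\tau\to\mathcal L\phi$ uniformly on $\mathbb R^d$.

The laws $\mu_h$ are tight, and every limit point $\mu$ therefore satisfies $\int\mathcal L\phi\,d\mu=0$ for all $\phi\in C_c^\infty$. By Echeverría's theorem, such a $\mu$ is the marginal of a stationary solution of the martingale problem for $\mathcal L$ (Ethier and Kurtz, 1986, Theorem 4.9.17). The drift is bounded, so this problem is well posed and its transition laws are equivalent to Lebesgue measure. Its only stationary law is thus $\pi$. The uniform bound on the $(k+1)$th moment upgrades weak convergence to $k$-Wasserstein convergence. ∎

## C Two lemmas on tails

If $3/2<\beta<2$, let $y=\theta$. If $\beta=2$, allow $\lambda\ge0$ and let $y$ be the orthogonal projection of $\theta$ onto a nonzero subspace invariant under every $B_s$. In the latter case, (5) gives

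$$
y_T=A_s^{T}y+O(Z), \tag{9}
$$

where $A_s^T$ denotes the $T$th power. In Appendices C–F we write $y=re$ and $V_\kappa(\theta)=|y|^\kappa$. All estimates are uniform in the remaining coordinates of $\theta$. In both cases, $|y_T|\le C(r+Z)$.

Put $\kappa_*=2-\beta+(\beta-1)/T\in(0,1]$, and define the continuous functions

$$
D_\kappa(e)=\begin{cases}\frac{\kappa\tau^2}{2}\big[(2-\kappa_*)\sigma_\perp^2(e)+(\kappa-\kappa_*)\sigma_\parallel^2(e)\big],&3/2<\beta<2,\\[4pt] \sum_sf_s|A_s^Te|^\kappa-1,&\beta=2.\end{cases}
$$

**Lemma 2.** *For each $\kappa>0$ there is $\delta>0$ such that, as $r\to\infty$,*

$$
PV_\kappa-V_\kappa=r^{\kappa+2\beta-4}\big(D_\kappa(e)+O(r^{-\delta})\big).
$$

*Proof.* For $\beta=2$, this follows from (9) with $\delta=\min\{\kappa,1\}$.

Let $1/2<a<1$. The event $\{Z>\sqrt r\}$ contributes less than any power of $r$, so we work on its complement. There $|\theta_t-\theta|\le Cr^a\le r/2$ for large $r$. Write $G=G_s(\theta)$, and let $J$ be the Jacobian of $G_s$ at $\theta$. By (4) and (7),

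$$
\theta_t-\theta=t\eta G+O(r^{2a-1}+Z).
$$

The first two derivatives of $G_s$ near $\theta$ are $O(r^{a-1})$ and $O(r^{a-2})$. Hence $G_s(\theta_t)=G+t\eta JG+O(r^{3a-2}+Z)$, and summing over $t$ gives

$$
\Delta=\tau G+\frac{\tau^2}{2}\Big(1-\frac1T\Big)JG+O(r^{3a-2}+Z).
$$

Since $G_s$ is a gradient, $J$ is symmetric. Euler's identity gives $J\theta=aG$. Therefore $e\cdot JG=a\,r^{2a-1}|G_s(e)|^2$. We substitute these expressions into

$$
|\theta+\Delta|^\kappa-r^\kappa=\kappa r^{\kappa-1}e\cdot\Delta+\frac\kappa2r^{\kappa-2}\big(|\Delta|^2+(\kappa-2)(e\cdot\Delta)^2\big)+O(r^{\kappa+3a-3}).
$$

The term linear in $G$ has mean zero, because $Z$ is independent of $s$. The remaining expectation is

$$
\frac{\kappa\tau^2}{2}\,r^{\kappa+2a-2}\Big[\big(1+a-\tfrac aT\big)\sigma^2(e)+(\kappa-2)\sigma_\parallel^2(e)\Big]+O(r^{\kappa+3a-3}+r^{\kappa-1}).
$$

Since $1+a-a/T=2-\kappa_*$, the claim holds with $\delta=\min\{1-a,\,2a-1\}$. ∎

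**Lemma 3.** *Let $\kappa>0$ and $\nu=\kappa+2\beta-4$. Suppose that $D_\kappa(e)\ge0$ and $D_{\kappa'}(e)<D_\kappa(e)$ for all $e$ and all $0<\kappa'<\kappa$.*

*(a) Every stationary law satisfies $\mu(|y|>r)\ge cr^{-\nu}$ for large $r$.*

*(b) If also $D_\kappa\equiv0$ and $\nu>0$, then every stationary law satisfies $\mu(|y|>r)\le Cr^{-\nu}$. Moreover, some continuous $W\ge0$ satisfies $PW-W\le C-c|y|^{\nu/2}$.*

*Proof.* For $M>0$, define a bounded concave function and its Taylor remainder by

$$
F_M(x)=\int_0^x\min\{1,(2-z/M)_+\}\,dz,\qquad R_M(x,x')=F_M(x)+F_M'(x)(x'-x)-F_M(x').
$$

Then $R_M(x,x')=M^{-1}\int|x'-z|\,dz$, where $z$ ranges over the part of $[M,2M]$ between $x$ and $x'$. In particular,

$$
0\le R_M(x,x')\le\min\big\{(x'-x)^2/(2M),\ \max(x',2M)\big\},
$$

and $R_M$ vanishes if $x,x'\le M$ or if $x,x'\ge2M$. Let $W\ge0$ be a continuous function of $|y|$ with $W\sim|y|^\kappa$ at infinity. Stationarity applied to $F_M(W)$ gives

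$$
\int F_M'(W)\,(PW-W)\,d\mu=\int\mathbb E_\theta\,R_M\big(W(\theta),W(\Theta_1)\big)\,\mu(d\theta). \tag{10}
$$

Both integrands are bounded, because $F_M'(W)$ vanishes for large $|y|$.

Below, $\kappa'=\kappa-\epsilon$, where $0<\epsilon<\min\{\kappa,\delta\}$ and $\delta$ is given by Lemma 2 for $\kappa$.

*(a)* By Lemma 2,

$$
(P-I)(V_\kappa-V_{\kappa'})=r^\nu\big[(1-r^{-\epsilon})D_\kappa+r^{-\epsilon}(D_\kappa-D_{\kappa'})+o(r^{-\epsilon})\big],
$$

which is positive for large $r$. Take $W=(V_\kappa-V_{\kappa'}-K)_+$ with $K$ large. Then $PW\ge W$ everywhere, and $PW>0$ on $\{W=0\}$. The left side of (10) is therefore at least $c_0=\int_{\{W=0\}}PW\,d\mu>0$, for every $M$.

Put $M=u^\kappa$ and let $u\to\infty$. Choose $c_1$ small and $C_1$ large. We bound the integrand on the right side of (10) in three regions.

- If $r\le c_1u$, then $R_M\neq0$ requires $Z\ge cu$. Since $R_M\le C(u+Z)^\kappa$, the integrand is uniformly $o(1)$.
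- If $c_1u<r\le C_1u$, then $\mathbb E(W(\Theta_1)-W(\theta))^2\le Cu^{2\kappa+2\beta-4}$. For $\beta=2$ this follows from (9). For $\beta<2$ it follows from (6) and the mean value theorem on $\{Z\le\sqrt r\}$. The integrand is thus at most $Cu^\nu$.
- If $r>C_1u$, then $R_M\le2M$. For $\beta=2$, this bound equals $2u^\nu$. For $\beta<2$, $R_M\ne0$ requires $|y_T|\le r/2$ and hence $Z\ge cu$, so the integrand is uniformly $o(1)$.

We conclude that $c_0\le Cu^\nu\mu(|y|>c_1u)+o(1)$, which proves (a).

*(b)* Take also $\epsilon\le\nu/2$, and let $W=V_\kappa+V_{\kappa'}$. Lemma 2 gives $PW-W=r^{\nu-\epsilon}(D_{\kappa'}+o(1))$, and $D_{\kappa'}<0$. This proves the drift inequality. It also bounds the left side of (10) from above, uniformly in $M$.

For each $e$, some client changes the radius appreciably. If $\beta=2$, then $D_{\kappa'}<0$ gives a client with $|A_s^Te|\le1-c$. If $\beta<2$, it forces $\sigma_\parallel>0$, which gives a client with $|e\cdot G_s(e)|\ge c$. Both constants are uniform by compactness. Selecting that client and keeping $Z$ bounded has probability at least $c$, and for large $r$ it yields

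$$
|W(\Theta_1)-W(\theta)|\ge cr^{\kappa+\beta-2}.
$$

For $x\in[4M/3,5M/3]$, we have $R_M(x,x')\ge\min\{|x'-x|,M/3\}^2/(2M)$. So the right integrand of (10) is at least $cM^{\nu/\kappa}$ wherever $W$ lies in this interval. Hence $\mu(4M/3\le W\le5M/3)\le CM^{-\nu/\kappa}$ for large $M$. Summing over a geometric sequence of values of $M$ with ratio $5/4$ proves (b). ∎

## D Proof of Theorem 2: Failure beyond order 3/2

We check the hypothesis of Lemma 3 for $y=\theta$ and $\kappa=\kappa_*$. Note that $\kappa_*+2\beta-4$ is the exponent $\nu$ of the theorem.

If $\beta<2$, then $D_{\kappa_*}=\frac12\kappa_*\tau^2(2-\kappa_*)\sigma_\perp^2\ge0$. Since the surrogates are mismatched,

$$
D_{\kappa_*}-D_{\kappa'}=\tfrac12\tau^2(\kappa_*-\kappa')\big[(2-\kappa_*)\sigma_\perp^2+\kappa'\sigma_\parallel^2\big]>0 .
$$

If $\beta=2$, then $\kappa_*=1/T$. Jensen's inequality for the spectral measure of $A_s$ at $e$ gives

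$$
Y_s:=|A_s^Te|^{1/T}=(e\cdot A_s^{2T}e)^{1/(2T)}\ \ge\ e\cdot A_se, \tag{11}
$$

with equality only if $A_se=Y_se$. Since $\sum_sf_sA_s=I$, we obtain $D_{1/T}=\mathbb EY_s-1\ge0$. For $p=\kappa'T<1$, we have $\mathbb EY_s^p\le(\mathbb EY_s)^p\le\mathbb EY_s$. Equality throughout would force $Y_s=1$ for all $s$, and hence equality in (11). Then $B_se=0$ for all $s$, which is excluded. So $D_{\kappa'}<D_{1/T}$.

Lemma 3(a) now gives part (b). It also gives part (a), because $\mu(|\theta|>r)\to0$ for any probability measure. Lemma 3(b) and the drift criterion give part (c).

For part (d), apply the martingale strong law to a countable dense family of functions $\phi\in C_c(\mathbb R^d)$. Almost surely, $n^{-1}\sum_{j<n}[\phi(\Theta_{j+1})-P\phi(\Theta_j)]\to0$ for all of them. Suppose that, on such a path, the averages of $|\Theta_j|$ stay bounded along a subsequence. The empirical measures then have a weak limit point with a finite first moment. By the Feller property, this limit is stationary. This contradicts (a) or (b), since $\nu\le1$. ∎

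## E Proof of Theorem 3: The index 1/T

The numbers $a_s=1+\eta(b_s-\lambda)$ are positive, and they are not all equal because the surrogates are mismatched. So $\varphi(k)=\sum_sf_sa_s^k$ is strictly convex, with $\varphi(0)=1$ and $\varphi(1)=1-\eta\lambda$. It tends to infinity if $\lambda<\max_sb_s$, which is automatic for $\lambda=0$. Thus $\varphi(k)=1$ has a unique positive root, and $\varphi<1$ between zero and this root. The root equals 1 if $\lambda=0$ and exceeds 1 otherwise.

On the subspace $\mathbb Re$, we have $D_\kappa=\varphi(\kappa T)-1$. Both parts of Lemma 3 apply with $\kappa=k/T$ and give the stated tails.

For existence, take an orthonormal basis $e_1,\dots,e_d$ of common eigenvectors. If $\lambda=0$, let $V$ be the sum of the $d$ functions $W$ from Lemma 3(b). If $\lambda>0$, let $V=\sum_i|e_i\cdot\theta|^{1/T}$, for which (9) gives $PV\le(1-\eta\lambda)V+C$. In both cases the drift criterion applies. ∎

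## F Proof of Theorem 4: Exponential divergence

Let $y$ be the projection onto $E$, and put $\ell_T(e)=\sum_sf_s\log|A_s^Te|$ for $e\in E$.

**A lower bound on $\ell_T$.** Since $\Sigma\le L^2$, condition (3) gives $hL\le1/(64T_0)$ and $\eta\lambda\le1/2$. Thus

$$
A_s=(1-\eta\lambda)(I+xB_s)\succ0,\qquad x=\eta/(1-\eta\lambda)\in[h/2,h].
$$

Let $Q(z)=e\cdot(I+zB_s)^{2T_0}e$ and $H_s=\frac12\log Q$. Then $H_s(0)=0$ and

$$
H_s'(0)=T_0\,e\cdot B_se,\qquad H_s''(0)=T_0(2T_0-1)|B_se|^2-2T_0^2(e\cdot B_se)^2 .
$$

Hence $\sum_sf_sH_s'(0)=0$ and $\frac12\sum_sf_sH_s''(0)=T_0^2[\sigma_\perp^2-\sigma^2/(2T_0)]\ge T_0^2\Sigma$.

For $0\le zL\le1/2$, diagonalizing $B_s$ shows that $|Q^{(j)}(z)|\le(4T_0L)^jQ(z)$. Since $2H_s'''=Q'''/Q-3Q'Q''/Q^2+2(Q'/Q)^3$, we get $|H_s'''|\le192(T_0L)^3$. Taylor's formula, the bound $\log(1-\eta\lambda)\ge-h\lambda$ and (3) now give

$$
\ell_{T_0}\ \ge\ -hT_0\lambda+(xT_0)^2\Sigma-32(xT_0L)^3\ \ge\ -hT_0\lambda+\tfrac12(xT_0)^2\Sigma\ \ge\ \frac{h^2T_0^2\Sigma}{16}.
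$$

The quantity $|A_s^Te|^{1/T}$ is an $L^{2T}$ norm under the spectral measure, so it is nondecreasing in $T$. Therefore $\ell_T\ge\gamma:=h^2TT_0\Sigma/16$ for all $T\ge T_0$.

**Escape.** For small $p>0$, uniformly in $e$,

$$
\sum_sf_s|A_s^Te|^{-p}=1-p\,\ell_T(e)+O(p^2)\le1-c .
$$

Using (9) and splitting on $\{Z\le\sqrt r\}$, we obtain $\mathbb E\max\{|y_T|,1\}^{-p}\le r^{-p}$ for all $r$ above some $r_0\ge1$. Hence $U=\max\{|y|,r_0\}^{-p}$ satisfies $PU\le U$ everywhere, and $U(\Theta_n)$ converges almost surely.

For any fixed $K$, the last Gaussian step of a round gives $|y|>K$ with probability bounded below, whatever the past. So $|y|$ is almost surely unbounded along the chain. The limit of $U(\Theta_n)$ is therefore zero, which means that $|y|\to\infty$.

**Rate.** Let $X_n$ be the value of $\log\max\{|y|,1\}$ at round $n$. The same splitting shows that its increments have bounded conditional second moments, and conditional means $\ell_T(e)+o(1)$ as $r\to\infty$. The martingale strong law gives $\liminf_nX_n/n\ge\gamma$. Since $|\theta|\ge|y|$, part (a) follows.

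**Part (b).** The subspace $E$ contains no common eigenvector, so for each $e\in E$ inequality (11) is strict for some $s$. Thus $D_{1/T}>0$ on the unit sphere of $E$. By compactness, $D_\kappa>0$ there for some $\kappa\in(0,1/T)$. For $0<\kappa'<\kappa$, Jensen's inequality gives $1+D_{\kappa'}\le(1+D_\kappa)^{\kappa'/\kappa}<1+D_\kappa$. Lemma 3(a) completes the proof. ∎

## G Proof of Theorem 5: Time to a large excursion

Here $\theta=re$ again, $a=1$, and $h$ is small.

**Lower bound.** For $r\le h^{-1/2}$, the radial increment $X=|\theta+\Delta|-r$ satisfies $|X|\le|\Delta|\le C\sqrt hZ$ by (6). Also $X\le e\cdot\Delta+|\Delta|^2/(2r)$. By Lemma 1, there is a fixed $r_0$ such that $\mathbb EX\le-ch$ for $r_0\le r\le h^{-1/2}$. In this range, for a small fixed $p>0$,

$$
\mathbb E\exp(pX)\le1-pch+Cp^2h\le1 .
$$

So $V=\exp(p|\theta|)$ satisfies $PV\le V+C$ on the whole ball of radius $h^{-1/2}$. Let $n'\le n_h$ be the exit time from this ball. If $\mathbb En'<\infty$, optional stopping gives $\exp(p/\sqrt h)\le V(\Theta_0)+C\,\mathbb En'$. The lower bound follows.

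**Upper bound.** Let $r\le1/h$. By (6) and (8), $|\Delta|\le CZ$ and $|\mathbb E\Delta|\le C_1h$.

Choose a client $s_0$ and a unit vector $e_0$ with $B_{s_0}e_0=be_0$ and $b\ne0$. Put $x=e_0\cdot\theta$ and $\zeta(x)=\sqrt{1+hx^2}$. If $s_0$ is selected, then

$$
e_0\cdot\Delta=\big((1+\eta b)^T-1\big)x+O(h)+\chi,
$$

where $\chi$ is a centered Gaussian of variance at least $h$. With probability at least $0.15$, we have $|\chi|\ge\sqrt h$ and the sign of $\chi$ agrees with that of the first term. Hence, for some $c_1\in(0,1]$,

$$
\mathbb P\big(|e_0\cdot\Delta|\ge c_1\sqrt h\,\zeta(x)\big)\ge0.15f_{s_0}. \tag{12}
$$

For $K>0$, define a convex function $W\ge0$ by

$$
W(0)=0,\qquad W'=\sinh\Phi,\qquad \Phi(x)=Kh^{-1/2}\arctan(\sqrt h\,x).
$$

Then $W''=K\cosh\Phi/\zeta^2$ and $|(\log W'')'|\le(K+2)/\zeta$. The function $\zeta$ is $\sqrt h$-Lipschitz. So if $h$ is small, depending on $K$, then $W''(z)\ge W''(x)/2$ whenever $|z-x|\le\sqrt h\,\zeta(x)$.

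The remainder in the first-order Taylor expansion of $W$ at $x$ is always nonnegative. On the event in (12), it is at least $\frac14c_1^2Kh\cosh\Phi(x)$. Therefore

$$
\mathbb E\,W(x+e_0\cdot\Delta)-W(x)\ge h\,(c_2K-C_1)\cosh\Phi(x),
$$

where $c_2>0$ does not depend on $K$. Taking $K=(C_1+1)/c_2$ makes the right side at least $h$.

Let $\bar n=\min\{n_h,n\}$. Since $W(x)\le\exp(2K/\sqrt h)\,|x|$, optional stopping gives

$$
h\,\mathbb E\bar n\le\exp(2K/\sqrt h)\,\mathbb E|\Theta_{\bar n}| . \tag{13}
$$

It remains to control the overshoot. If $Z_j$ is the value of $Z$ in round $j$, then

$$
|\Theta_{\bar n}|\le \frac2h+\sum_{j\le\bar n}CZ_j\,\mathbf 1\{CZ_j>1/h\}.
$$

By Wald's identity, $\mathbb E|\Theta_{\bar n}|\le2/h+\exp(-c/h^2)\,\mathbb E\bar n$. For small $h$, the last term can be absorbed into the left side of (13), which yields $\mathbb E\bar n\le4h^{-2}\exp(2K/\sqrt h)$. Letting $n\to\infty$ completes the proof. ∎
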